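\documentclass[11pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,tcolorbox}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtcolorbox{assbox}{colback=black!5!white,colframe=black!75!black}
\newtcolorbox{thmbox}{colback=red!5!white,colframe=red!75!black}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Ll}{\mathcal L}
\newcommand{\Ww}{\mathcal W}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}

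\title{Deep ResNets of Any Hidden Width:\\ Sharp Error Bounds for Unclipped Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the distance between a trained residual network (ResNet) with two-layer perceptron blocks and its Neural Mean ODE limit, in the maximal local update regime. For depth $L$, hidden width $M$ and embedding dimension $D$, the hidden states are within $O\big(\frac1L+\sqrt{\frac D{LM}}\big)$ of their limit, and the outputs are within $O\big(\frac1L+\frac D{LM}+\frac1{\sqrt{LM}}\big)$. Both bounds hold for gradient descent without clipping, any subgaussian initialization and every $M\ge1$, as soon as $1/L$ and $D/(LM)$ are below a constant. They contain no logarithm of the size of the network or of the dataset, and every term is attained. For full-batch training with nonnegative losses, the constants depend on the training time and not on the number of steps, so the bounds also cover gradient flow. The first rate was previously known either with clipping and $D=O(M)$, or up to a power of $\log(LM)$ that grows with the number of steps. The second was known only with clipping and $D=O(M)$.
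\end{abstract}

\tableofcontents

\section{Introduction}
Infinite-size limits of neural networks are used to decide how hyperparameters should change as a model grows. Such a limit is informative only for the networks that are close to it. One therefore needs error bounds with the correct dependence on the shape of the network, and for the algorithm that is actually run.

We consider ResNets with two-layer perceptron (2LP) blocks, of depth $L$, hidden width $M$ and embedding dimension $D$. Chizat \cite[Theorem~3]{C} proved that, in the maximal local update (MLU) regime, their training dynamics is within
\begin{equation}\label{eq:rate}
O\Big(\frac1L+\sqrt{\frac D{LM}}\Big)
\end{equation}
of that of a \emph{Neural Mean ODE}. His theorem concerns a fixed number $K$ of clipped gradient steps and requires $\max\{D,\log L\}=O(M)$. He asked whether $D=O(LM)$ suffices. We address a stronger question:
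\begin{center}
\emph{What is the exact order of the error for unclipped training,\\ at every hidden width and however small the step size?}
\end{center}

Two recent papers give partial answers. Chaintron, Chizat and Maass \cite{CCM2} remove the clipping and the condition $D=O(M)$, at the price of logarithmic factors in the rate and in the admissible shapes. Their bound on the outputs, as stated in \cite{GR}, is $\frac1L+(\log\frac{LM}\delta)^{(K+2)/2}\sqrt{D/(LM)}$, where $\delta$ is the failure probability. Gibson and Reisinger \cite{GR} prove that the outputs converge faster than \eqref{eq:rate}, as conjectured in \cite{CCM1,CCM2}. They need clipping, $D=O(M\wedge LM^{2/3})$, and an initialization that is Gaussian or, at the cost of an extra error term, has a Stein kernel. Neither bound survives the limit $K\to\infty$ at fixed training time.

Here we obtain both rates with none of these restrictions and no logarithmic loss. The main difficulty is that, without clipping, the sensitivity of a unit to a perturbation of its inputs is an unbounded random variable. Bounding it by its maximum over the units spoils the rate. Our proofs rest on two facts: (i) after a small set of units is put aside, only an \emph{average} of the sensitivities matters, whatever the direction of the perturbation; (ii) the correlation between the error and the initial weights is of second order, as a summation by parts in depth reveals.

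\subsection{Summary of contributions}
\begin{enumerate}
\item Theorem~\ref{thm:hidden} bounds the error on the forward pass, the backward pass and the weights by
\[
O\Big(\frac1L+\sqrt{\frac{D+\log(1/\delta)}{LM}}\Big),
\]
simultaneously for all training steps and all bounded inputs. It gives the shape condition asked for in \cite{C}, without clipping or logarithmic loss.
\item Theorem~\ref{thm:output} bounds the error on the outputs by
\[
O\Big(\frac1L+\frac D{LM}+\sqrt{\frac{\log(e/\delta)}{LM}}\Big)
\]
over the same range of shapes. This is the conjectured rate.
\item For full-batch training with step size $\eta$, the constants depend on $K$ and $\eta$ only through $K\eta$. Corollary~\ref{cor:flow} deduces both rates for gradient flow.
\end{enumerate}
The embeddings may be trained, and the risk may be empirical or a population risk. The table compares the available bounds on the outputs, with $N=LM$ and the common term $1/L$ omitted.
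\begin{center}\small
\begin{tabular}{lllll}
\hline
& Clipping & Shape & Output error & Gradient flow\\ \hline
\cite{C} & yes & $D\vee\log L\lesssim M$ & $\sqrt{D/N}$ & no\\
\cite{CCM2} & no & $D\lesssim N$ up to logarithms & $(\log N)^{(K+2)/2}\sqrt{D/N}$ & no\\
\cite{GR} & yes & $D\lesssim M\wedge LM^{2/3}$ & $D/N+N^{-1/2}$ (Gaussian) & no\\
This paper & no & $D\lesssim N$ & $D/N+N^{-1/2}$ & yes\\ \hline
\end{tabular}
\end{center}

\paragraph{Organization.} Section~\ref{sec:hidden} presents the setting and the result on hidden states. Section~\ref{sec:output} treats outputs and gradient flow. Their proofs occupy Sections~\ref{sec:proof1} and~\ref{sec:proof2}, and Appendix~\ref{sec:app} contains the concentration inequalities.

\subsection{Related work}
\paragraph{Large-depth limits.} Mean-field models of deep ResNets were studied in \cite{Lu,Ding} for $L,M\to\infty$. The role of $LM$ as an effective width was discovered in \cite{C}. We use the coupling of that paper, which follows the propagation of chaos method \cite{Sz}. The further limit $D\to\infty$ is the subject of \cite{CCM1,CCM2}. Feng and Lu \cite{FL} prove a law of large numbers and a central limit theorem for gradient flow, with $D$ fixed and blocks whose derivatives are globally bounded.

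\paragraph{Ideas shared with earlier proofs.} Grouping layers to avoid the condition $D=O(M)$ is due to \cite{CCM2}. Deriving the output rate from an induction on projections of the error, with the squared hidden-state error as a remainder, is the strategy of \cite{GR}. We implement both ideas from scratch. The ingredients that remove the earlier restrictions are the weighted estimates of Lemmas~\ref{lem:good} and~\ref{lem:group} and the decorrelation estimate of Lemma~\ref{lem:decor}.

\paragraph{Probabilistic tools.} Truncating unbounded weights is common in mean-field analyses, see e.g.\ \cite{NP}. Bounds on random matrices that are uniform over subsets of rows, and their use for multiplier processes, are classical \cite{ALPT,Men}. So is chaining with mixed tails \cite{Dir}. We prove the versions that we need.

\section{Hidden states of ResNets with 2LP blocks}\label{sec:hidden}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$, $\|\cdot\|_{\psi_1}$ for the subgaussian and subexponential norms. As in \cite{CCM2}, our weights and hidden states are those of \cite[Section~4]{C} divided by $\sqrt D$. The RMS norms of \cite{C} thus become Euclidean norms, and the MLU regime corresponds to initial weights with entries of size $O(1)$.

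\subsection{Training dynamics of the ResNet}
Samples are indexed by $i$ in a measurable space $\mathcal I$. Sample $i$ consists of an input $x_i\in\RR^{d_\tin}$ and a function $\loss_i:\RR^{d_\tout}\to\RR$, both measurable in $i$. Step $k$ uses a deterministic probability measure $\nu_k$ on $\mathcal I$, and $\nu_k[\cdot]$ denotes the integral over $i$. This covers empirical and population risks, and also SGD after conditioning on the batches. The set $\mathcal I$ may contain test points that are never used in training.

There are $N=LM$ units. Unit $j\in[1:N]$ lies in layer $\ell(j)=\lceil j/M\rceil$ and has weights $\hat z^j=(\hat u^j,\hat v^j)\in\RR^{2D}$. The embeddings are $\hat W_\tin\in\RR^{D\times d_\tin}$ and $\hat W_\tout\in\RR^{D\times d_\tout}$. We omit the step $k$ and the sample $i$ when they are clear. The forward and backward passes are
\begin{equation}\label{eq:net}
\begin{aligned}
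\hat h^0&=\hat W_\tin x_i,&\hat h^\ell&=\hat h^{\ell-1}+\frac1N\sum_{\ell(j)=\ell}\hat\alpha^j\hat v^j,&\hat f&=\hat W_\tout^\top\hat h^L,\\
\hat b^L&=\hat W_\tout\hat g,&\hat b^{\ell-1}&=\hat b^\ell+\frac1N\sum_{\ell(j)=\ell}\hat\beta^j\hat u^j,&\hat g&=\nabla\loss_i(\hat f),
\end{aligned}
\end{equation}
where, for an activation $\rho:\RR\to\RR$,
\[
\hat P^j=\hat u^j\cdot\hat h^{\ell(j)-1},\qquad \hat Q^j=\hat v^j\cdot\hat b^{\ell(j)},\qquad \hat\alpha^j=\rho(\hat P^j),\qquad\hat\beta^j=\rho'(\hat P^j)\hat Q^j .
\]
The initial weights $\hat z_0^j=z_0^j$ are iid copies of a random vector $z_0=(u_0,v_0)$. The initial embeddings $W_{\tin,0},W_{\tout,0}$ are deterministic; if they are drawn independently of the units, condition on them. Given $\eta>0$ and learning rates $\eta_u,\eta_v,\eta_\tin,\eta_\tout\in[0,\eta]$, gradient descent (GD) reads
\begin{equation}\label{eq:gd}
\begin{aligned}
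\hat u^j_{k+1}&=\hat u^j_k-\eta_u\nu_k[\hat\beta_k^j\hat h_k^{\ell(j)-1}],&\hat W_{\tin,k+1}&=\hat W_{\tin,k}-\eta_\tin\nu_k[\hat b_k^0x^\top],\\
\hat v^j_{k+1}&=\hat v^j_k-\eta_v\nu_k[\hat\alpha_k^j\hat b_k^{\ell(j)}],&\hat W_{\tout,k+1}&=\hat W_{\tout,k}-\eta_\tout\nu_k[\hat h_k^L\hat g_k^\top].
\end{aligned}
\end{equation}

\subsection{Training dynamics of the Mean ODE}
The limit has deterministic embeddings and random weights $z_k(s)=(u_k(s),v_k(s))$, $s\in[0,1]$. It starts from $W_{\tin,0}$, $W_{\tout,0}$ and $z_0(s)=z_0$. At each depth $s$ put $P=u\cdot h$, $Q=v\cdot b$, $\alpha=\rho(P)$ and $\beta=\rho'(P)Q$. The passes are
\begin{equation}\label{eq:ode}
\begin{aligned}
h(0)&=W_\tin x_i,&\partial_sh&=\E[\alpha v],&f&=W_\tout^\top h(1),\\
b(1)&=W_\tout g,&\partial_sb&=-\E[\beta u],&g&=\nabla\loss_i(f),
\end{aligned}
\end{equation}
and the updates are
\begin{align}
u_{k+1}&=u_k-\eta_u\nu_k[\beta_kh_k],&v_{k+1}&=v_k-\eta_v\nu_k[\alpha_kb_k],\label{eq:unit}\\
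W_{\tin,k+1}&=W_{\tin,k}-\eta_\tin\nu_k[b_k(0)x^\top],&W_{\tout,k+1}&=W_{\tout,k}-\eta_\tout\nu_k[h_k(1)g_k^\top].\label{eq:emb}
\end{align}
The distance $R_k$ of the limit from its initialization is defined by
\[
R_k^2=\int_0^1\E|z_k(s)-z_0|^2ds+\|W_{\tin,k}-W_{\tin,0}\|_F^2+\|W_{\tout,k}-W_{\tout,0}\|_F^2 .
\]

\subsection{Convergence theorem: hidden states}
\begin{assbox}
\begin{assumption}[Regularity and scaling]\label{ass}
For some $B\ge1$:
\begin{enumerate}
\item $\rho$ is $C^2$, and $|\rho(0)|,\|\rho'\|_\infty,\|\rho''\|_\infty\le B$;
\item for all $i$, $|x_i|\le B$, $|\nabla\loss_i(0)|\le B$ and $\nabla\loss_i$ is $B$-Lipschitz;
\item $W_{\tin,0}$ and $W_{\tout,0}$ have operator norm at most $B$;
\item $\|y\cdot z_0\|_{\psi_2}\le B|y|$ for all $y\in\RR^{2D}$.
\end{enumerate}
\end{assumption}
\end{assbox}
The entries of $z_0$ need not be independent or centered. The architecture and losses of \cite[Theorem~3]{C} are recovered by absorbing the embeddings into $x_i$ and $\loss_i$ and freezing $W_\tin=W_\tout=I_D$.

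Throughout, $K\ge1$ and $K\eta\le T$. Our constants involve a bound on $R_k$, which is automatic in the following cases.

\begin{proposition}[The limit stays bounded]\label{prop:R}
Under Assumption~\ref{ass}, the limit dynamics is well defined, and:
\begin{enumerate}
\item[(i)] $\max_{k\le K}R_k$ is bounded in terms of $B,T,K$ only;
\item[(ii)] if $\nu_k$ does not depend on $k$, $\loss_i\ge0$ and $\loss_i(0)\le B$, it is bounded in terms of $B,T$ only.
\end{enumerate}
\end{proposition}

Let $s_j=(\ell(j)-1)/L$, and let $z_k^j$ be the copy of $z_k(s_j)$ started from $z_0^j$. These copies are independent. A tilde denotes the difference between the ResNet and the limit, for instance
\[
\tilde h^\ell=\hat h^\ell-h(\ell/L),\qquad\tilde b^\ell=\hat b^\ell-b(\ell/L),\qquad\tilde z^j=\hat z^j-z^j,\qquad\tilde f=\hat f-f .
\]
The errors on the passes, the weights and the embeddings are
\[
\Delta_k=\sup_{i\in\mathcal I}\max_{0\le\ell\le L}\big(|\tilde h_{k,i}^\ell|+|\tilde b_{k,i}^\ell|\big),\quad
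\Delta_k^Z=\Big(\frac1N\sum_j|\tilde z_k^j|^2\Big)^{1/2},\quad
\Delta_k^W=\|\tilde W_{\tin,k}\|_F+\|\tilde W_{\tout,k}\|_F .
\]

\begin{thmbox}
\begin{theorem}[Error bound for hidden states]\label{thm:hidden}
Let Assumption~\ref{ass} hold, $K\eta\le T$ and $\max_{k\le K}R_k\le R$. There are $c_1,c_2>0$, depending only on $B,T,R$, such that for all $L,M,D\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{k\le K}\big(\Delta_k+\Delta_k^Z+\Delta_k^W\big)\le c_1\Big(\frac1L+\sqrt{\frac{D+\log(1/\delta)}{LM}}\Big),
\]
whenever the right-hand side is at most $c_2$.
\end{theorem}
\end{thmbox}

Three comments are in order.
\begin{itemize}
\item The error vanishes when $L\to\infty$ and $D/(LM)\to0$, however slowly, even for $M=1$. Both conditions are necessary in general (Remark~\ref{rem:sharp}).
\item One event covers all steps and all samples. In particular, the inputs may fill a ball of $\RR^D$.
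\item The weight error is averaged over all units, whereas \cite{C} takes the worst layer average. The errors on the passes are uniform over layers. We do not track the growth of the constants with $T$.
\end{itemize}

\paragraph{Proof idea: averaging the sensitivities.} Let $\eps$ be the target error. A perturbation $e$ of the forward pass moves unit $j$ by about $w^j|u_0^j\cdot e|$, where $w^j$ is the exponential of a subgaussian variable. The perturbation depends on the weights and $|u_0^j|$ is typically of order $\sqrt D$, so we need a bound that is uniform in $e$. We split the network into groups of consecutive layers, of depth about $\eps^{3/2}$, within which $e$ is almost constant. On each group, the quadratic mean of $w^j(u_0^j\cdot e)$ is $O(|e|)$ for all $e$, provided that $w$ has bounded empirical fourth moment and $\max_jw^j\le\eps^{-1/6}$. The units with large sensitivity are so rare that a crude bound limits their total contribution to $O(\eps)$. The truncation level never multiplies the leading error, so Gr\"onwall's lemma loses only a constant.

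\section{Outputs and gradient flow}\label{sec:output}
\subsection{Convergence theorem: outputs}
The output depends on the hidden state through few directions, and in a fixed direction the error is smaller.

\begin{thmbox}
\begin{theorem}[Error bound for outputs]\label{thm:output}
In the setting of Theorem~\ref{thm:hidden}, suppose also that $\rho''$ is $B$-Lipschitz and $\|W_{\tout,0}\|_F\le B$. There are $c_1,c_2>0$, depending only on $B,T,R$, such that for all $L,M,D\ge1$, $k\le K$, $\delta\in(0,1)$ and every probability measure $\nu$ on $\mathcal I$, with probability at least $1-\delta$,
\[
\nu\big[|\hat f_k-f_k|^2\big]^{1/2}\le c_1\Big(\frac1L+\frac D{LM}+\sqrt{\frac{\log(e/\delta)}{LM}}\Big),
\]
whenever the right-hand side is at most $c_2$. The same holds for $|y\cdot\tilde h_{k,i}^\ell|+|y\cdot\tilde b_{k,i}^\ell|$, for each fixed $i$, $\ell$ and unit vector $y$.
\end{theorem}
\end{thmbox}

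\begin{itemize}
\item A Dirac mass $\nu$ gives a pointwise bound. A union bound gives the maximum over $k$, with $\delta/(K+1)$ in place of $\delta$.
\item The loss need not be convex. Rademacher initialization, which has no Stein kernel, is allowed. The Frobenius bound on the readout is the normalization of \cite{CCM2}; the paper \cite{GR} uses instead a pseudometric induced by a convex loss, with a weaker normalization adapted to it.
\item In \cite{CCM1}, the Mean ODE is shown to be within $O(D^{-1/2})$ of its $D\to\infty$ limit. Under the assumptions of that paper, adding Theorem~\ref{thm:output} gives the upper bound $O(\frac1L+\frac D{LM}+\frac1{\sqrt D})$ conjectured there, for unclipped GD and any hidden width.
\end{itemize}

\begin{remark}[Every term is attained]\label{rem:sharp}\normalfont
Let $d_\tout=1$ and let $W_{\tout,0}=y$ be a unit vector. First take $\rho\equiv1$, $z_0$ standard Gaussian, $x=0$, $\loss(f)=-f$, $\eta_\tout=1$ and the other learning rates zero. Then, for a standard Gaussian vector $G\in\RR^D$,
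\[
\tilde h_0^L=\frac G{\sqrt{LM}},\qquad\tilde f_1=\frac{y\cdot G}{\sqrt{LM}}+\frac{|G|^2}{LM}.
\]
Next take $\rho=\mathrm{id}$ and $u_0=v_0=W_{\tin,0}x=y$. Then $|\tilde h_0^L|=|\tilde f_0|=e-(1+1/L)^L$, which has order $1/L$. Hence no term of either theorem can be improved under our assumptions. Numerical evidence of tightness for less degenerate models is in \cite{C,CCM1}.
\end{remark}

\subsection{The continuous-time limit}
\begin{corollary}[Gradient flow]\label{cor:flow}
In the setting of Proposition~\ref{prop:R}(ii), fix the ratios of the four learning rates to $\eta$. For $t\le T$, the passes and outputs of the Mean ODE at step $\lfloor t/\eta\rfloor$ have limits $h_t,b_t,f_t$ as $\eta\to0$. With respect to these limits, the ResNet trained by gradient flow satisfies the bound of Theorem~\ref{thm:hidden} on $\sup_{t\le T}\Delta_t$. Under the additional assumptions of Theorem~\ref{thm:output}, it satisfies the bound of that theorem at each $t\le T$. The constants depend only on $B$ and $T$.
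\end{corollary}

\section{Proofs for hidden states}\label{sec:proof1}
The letter $C$ denotes constants that depend only on $B,T,R$ and may vary between occurrences.

\subsection{Stability of one unit}
Consider two solutions $z_k$ and $\hat z_k$ of \eqref{eq:unit} with the same starting point $z_0$, driven by arbitrary signals $(h_{k,i},b_{k,i})$ and $(\hat h_{k,i},\hat b_{k,i})$. Put $e_h=\hat h-h$, $e_b=\hat b-b$, $d_k=|\hat z_k-z_k|$ and
\begin{gather*}
A=\Big(1+\sum_{k<K}\eta\,\nu_k[P_k^2+Q_k^2]\Big)^{1/2},\qquad F_h=|u_0\cdot e_h|+A|e_h|,\qquad F_b=|v_0\cdot e_b|+A|e_b|,\\
F=F_h+F_b,\qquad\bar F_k=\Big(\sum_{k'<k}\eta\,\nu_{k'}[F_{k'}^2]\Big)^{1/2}.
\end{gather*}
The quantity $A$ involves only the solution without hats.

\begin{lemma}[Two stability bounds]\label{lem:unit}
Suppose that both pairs of signals have norm at most $H$ before step $k$. Then, with $\kappa$ and $C$ depending only on $B,T,H$,
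\begin{equation}\label{eq:two}
|z_k-z_0|\le CA,\qquad d_k\le e^{\kappa A}\bar F_k,\qquad d_k\le C(\bar F_k+A).
\end{equation}
At step $k$, with $C$ depending also on a bound for the signals at that step,
\begin{equation}\label{eq:local}
\begin{gathered}
|\tilde P|+|\tilde\alpha|\le C(F_h+d_k),\qquad|\tilde Q|\le C(F_b+d_k),\\
|\tilde\beta|\le C(F_b+d_k)+C|Q|\min\{1,F_h+d_k\}.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz,
\begin{equation}\label{eq:sumA}
\sum_{k<K}\eta\,\nu_k[1+|P_k|+|Q_k|]\le CA,
\end{equation}
which gives $|z_k-z_0|\le CA$. Now \eqref{eq:local} follows from the identities $\tilde P=u\cdot e_h+\tilde u\cdot\hat h$, $\tilde Q=v\cdot e_b+\tilde v\cdot\hat b$ and $\tilde\beta=\rho'(\hat P)\tilde Q+(\rho'(\hat P)-\rho'(P))Q$.

The integrands of the two updates differ by $\tilde\beta\hat h+\beta e_h$ and $\tilde\alpha\hat b+\alpha e_b$. Since $|e_h|+|e_b|\le C\min\{1,F\}$, we get for $k'<k$
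\[
d_{k'+1}\le d_{k'}+C\eta\,\nu_{k'}\big[F+d_{k'}+(|P|+|Q|)\min\{1,F+d_{k'}\}\big].
\]
Bound the minimum by its second argument. Gr\"onwall's lemma, \eqref{eq:sumA} and Cauchy--Schwarz give $d_k\le CAe^{CA}\bar F_k\le e^{\kappa A}\bar F_k$, because $A\ge1$. Bounding the minimum by $1$ instead gives $d_k\le C(\bar F_k+A)$.
\end{proof}

\subsection{Regularity estimates on the Mean ODE}
Let $A(s)$ be the quantity $A$ for the limit unit at depth $s$. The limit passes depend on $(k,i)$ only through
\[
\theta_{k,i}=\big(k\eta,\,h_{k,i}(0),\,b_{k,i}(1)\big)\in\RR^{2D+1}.
\]

\begin{lemma}[Propagation of regularity]\label{lem:limit}
Uniformly over $k,k'\le K$, $i$ and $s$:
\begin{enumerate}
\item[(i)] The vectors $h,b,g,\partial_sh,\partial_sb$ have norm at most $C$. The variables $|z_k-z_0|,P,Q,A$ have $\psi_2$ norm at most $C$, and $\big\||z_k-z_{k'}|\big\|_{\psi_2}\le C\eta|k-k'|$.
\item[(ii)] As functions of $\theta_{k,i}$, the vectors $h,b$ are $C$-Lipschitz, and $P,Q$ are $C$-Lipschitz in $\psi_2$ norm.
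\item[(iii)] The functions $\partial_sh$ and $\partial_sb$ are $C$-Lipschitz in $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $m_k(s)=1+\|z_k(s)-z_0\|_{L^2}$. We have $\|y\cdot z_k(s)\|_{L^2}\le Cm_k(s)|y|$. By duality, for every scalar random variable $X$,
\begin{equation}\label{eq:dual}
|\E[Xz_k(s)]|\le Cm_k(s)\|X\|_{L^2}.
\end{equation}
The vector fields in \eqref{eq:ode} are therefore $Cm_k(s)^2$-Lipschitz and bounded by $Cm_k(s)^2$ at the origin. Since $\int_0^1m_k^2\le2+2R_k^2$, both equations have unique solutions, and $|h|,|g|,|b|\le C$.

Let $a_k=\sup_s\big\||z_k(s)-z_0|\big\|_{\psi_2}$. Then $P_k$ and $Q_k$ have $\psi_2$ norm at most $C(1+a_k)$, so
\begin{equation}\label{eq:step}
\big\||z_{k+1}(s)-z_k(s)|\big\|_{\psi_2}\le C\eta(1+a_k).
\end{equation}
Gr\"onwall's lemma gives $a_k\le C$. The remaining claims follow; for $A$, apply the triangle inequality to $\|A^2\|_{\psi_1}$.

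(ii) Consider two families of weights $z(s),z'(s)$ and two pairs of boundary values that satisfy the bounds in (i). Put
\[
\zeta=\sup_s\big\||z(s)-z'(s)|\big\|_{\psi_2}+|h(0)-h'(0)|+|b(1)-b'(1)|.
\]
Then $\|P-P'\|_{\psi_2}\le C(|h-h'|+\zeta)$ and $\|Q-Q'\|_{\psi_2}\le C(|b-b'|+\zeta)$. By \eqref{eq:dual} and H\"older's inequality,
\[
|\partial_s(h-h')|\le C(|h-h'|+\zeta),\qquad|\partial_s(b-b')|\le C(|b-b'|+|h-h'|+\zeta).
\]
Gr\"onwall's lemma yields
\begin{equation}\label{eq:static}
|h-h'|+|b-b'|+\|P-P'\|_{\psi_2}+\|Q-Q'\|_{\psi_2}\le C\zeta,
\end{equation}
which we apply to $z_k$ and $z_{k'}$.

(iii) Apply Lemma~\ref{lem:unit} to the limit units at depths $s$ and $s'$. By (i), $F$ and $\bar F_k$ have $L^8$ norm at most $C|s-s'|$. Since $A$ is subgaussian, \eqref{eq:two} gives $\|d_k\|_{L^4}\le C|s-s'|$. By \eqref{eq:local}, $\alpha$ and $\beta$ are then $C$-Lipschitz in $s$ in $L^2$ norm. Conclude with \eqref{eq:dual} and Cauchy--Schwarz.
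\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
The derivation of \eqref{eq:step} uses only bounds on $R_0,\dots,R_k$. It also shows that the embeddings move by at most $C\eta$ at step $k$. Hence $R_{k+1}$ is bounded in terms of $B$, $T$ and $\max_{k'\le k}R_{k'}$. Induction gives well-posedness and (i).

For (ii), let $\vartheta_k$ be the vector of all limit parameters, with the Hilbert norm used to define $R_k$, and let $\Ll=\nu_0[\loss(f)]\ge0$. By the adjoint formula (see \cite[Lemma~1]{CCM2}), the four integrals in \eqref{eq:unit}--\eqref{eq:emb} are the components of $\nabla\Ll(\vartheta_k)$. We have $\Ll(\vartheta_0)\le C_B$, where $C_B$ depends only on $B$.

Set $R^2=T(C_B+1)$ and suppose that $R_0,\dots,R_k\le R$ for some $k<K$. For $k'\le k$, the step $\vartheta_{k'+1}-\vartheta_{k'}$ has norm at most $C\eta$. By \eqref{eq:step} and \eqref{eq:static}, applied first to $h$ and then to $b$, the gradient varies by at most $C\eta$ along this segment. As the learning rates lie in $[0,\eta]$,
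\[
\Ll(\vartheta_{k'+1})\le\Ll(\vartheta_{k'})-\eta^{-1}\|\vartheta_{k'+1}-\vartheta_{k'}\|^2+C\eta^2 .
\]
Summing and using Cauchy--Schwarz gives $R_{k+1}^2\le T(C_B+CT\eta)$. This is at most $R^2$ if $\eta\le\eta_0\coloneqq1/(CT)$, which closes the induction. If $\eta>\eta_0$, then $K\le T/\eta_0$ and (i) applies.
\end{proof}

\subsection{Uniform estimates on the initialization}
Fix $\eps>0$ such that
\begin{equation}\label{eq:eps}
1/L\le\eps,\qquad D\le N\eps^2 .
\end{equation}
We always assume that $\eps$ is smaller than a suitable constant depending on $B,T,R$. Put
\[
\tau=\eps^{3/2},\qquad\Lambda=(\log(1/\eps))^{3/4}.
\]
For any fixed $a,a'>0$, we have $e^{a\Lambda}\le\eps^{-a'}$ and $e^{-a\Lambda^2}\le\eps^{a'}$ once $\eps$ is small.

\paragraph{Groups.} If $L\tau<2$, each layer is a group. Otherwise, partition the layers into groups of between $\lfloor L\tau\rfloor$ and $2\lfloor L\tau\rfloor$ consecutive layers. We identify a group with its set of units $I$, write $\ell_-+1,\dots,\ell_+$ for its layers, and put $\tau_I=|I|/N$. Then $\tau/2\le\tau_I\le\eps$, and $\tau_I\le2\tau$ unless $I$ is a single layer.

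For a family $a=(a^j)$ of scalars or vectors, let $\|a\|_{q,I}=(|I|^{-1}\sum_{j\in I}|a^j|^q)^{1/q}$. We write $\|a\|_q$ for the same average over all $N$ units. Products of families are taken unit by unit. Note that
\begin{equation}\label{eq:locglob}
\|a\|_{2,I}\le2\eps^{-3/4}\|a\|_2,\qquad\sum_I\tau_I\|a\|_{2,I}\le\|a\|_2 .
\end{equation}

\paragraph{Error decomposition.} We apply Lemma~\ref{lem:unit} to $z^j$ and $\hat z^j$, whose signals differ by
\begin{equation}\label{eq:signals}
e_h^j=\tilde h^{\ell(j)-1},\qquad e_b^j=\tilde b^{\ell(j)}+b(s_j+1/L)-b(s_j).
\end{equation}
Subtracting \eqref{eq:ode} from \eqref{eq:net} gives
\begin{equation}\label{eq:dec}
\begin{aligned}
\tilde h^\ell&=\tilde h^0+\Nn_h^\ell+\frac1N\sum_{\ell(j)\le\ell}(\tilde\alpha^jv_0^j+\gamma_h^j),&\gamma_h&=\tilde\alpha(\hat v-v_0)+\alpha\tilde v,\\
\tilde b^\ell&=\tilde b^L+\Nn_b^\ell+\frac1N\sum_{\ell(j)>\ell}(\tilde\beta^ju_0^j+\gamma_b^j),&\gamma_b&=\tilde\beta(\hat u-u_0)+\beta\tilde u,
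\end{aligned}
\end{equation}
where
\[
\Nn_h^\ell=\frac1N\sum_{\ell(j)\le\ell}\alpha^jv^j-h(\ell/L)+h(0),\qquad\Nn_b^\ell=\frac1N\sum_{\ell(j)>\ell}\beta^ju^j-b(\ell/L)+b(1).
\]
These last sums have independent terms. The means of $\Nn_h^\ell$ and $\Nn_b^\ell$ are errors of Riemann sums, so Lemma~\ref{lem:limit}(iii) gives
\begin{equation}\label{eq:euler}
|\E\Nn_h^\ell|+|\E\Nn_b^\ell|\le C/L .
\end{equation}

\paragraph{Sensitivities.} Let $H$ exceed by $1$ the bound on $h,b$ in Lemma~\ref{lem:limit}. Fix $\kappa=\kappa(B,T,H)$ large enough for Lemma~\ref{lem:unit} and for the two similar applications of Gr\"onwall's lemma in Section~\ref{sec:lin}. Put $\lambda=2\kappa+4$. For $k\le K$, $i\in\mathcal I$ and $|y|\le1$, define
\[
\Xi^j_{k,i,y}=A^j+|P^j_{k,i}|+|Q^j_{k,i}|+|y\cdot u_0^j|+|y\cdot v_0^j|,\qquad w=e^{\lambda\Xi}\one_{\Xi\le\Lambda},\qquad\chi=\Xi\,\one_{\Xi>\Lambda}.
\]
These are functions of $z_0^j$ alone, and
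\begin{equation}\label{eq:w}
\Xi^2e^{\kappa A}\one_{\Xi\le\Lambda}\le\sqrt w\le w\le\eps^{-1/6}.
\end{equation}
Let $\Ww$ consist of all the families $w_{k,i,y}$ and the constant family $1$.

\begin{lemma}[The good event]\label{lem:good}
There is an event $\Gg$ of probability at least $1-e^{-N\eps^2}$ on which the following hold for all groups $I$.
\begin{enumerate}
\item[(a)] For all $y\in\RR^{2D}$ and all $a\in\RR^I$ with $\max_j|a^j|\le\eps^{-1/6}$,
\[
\|a\,(z_0\cdot y)\|_{2,I}\le C(1+\|a\|_{4,I})|y|.
\]
\item[(b)] For all $a\in\RR^I$, the vectors $Y^j=\frac1N\sum_{j'\in I,\,\ell(j')<\ell(j)}a^{j'}v_0^{j'}$ satisfy $\|u_0\cdot Y\|_{2,I}\le C\tau_I\|a\|_{2,I}$. The same holds with $u_0,v_0$ exchanged and the order of the layers reversed.
\item[(c)] For all $(k,i,y)$, we have $\|\chi\|_2\le C\eps$ and $\|w\|_{4,I}+\|\Xi\|_{2,I}\le C$.
\item[(d)] For all $(k,i,\ell)$, we have $|\Nn_h^\ell|+|\Nn_b^\ell|\le C\eps$.
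\end{enumerate}
\end{lemma}
Taking the constant multiplier $1$ in (a) and using duality gives
\begin{equation}\label{eq:sum}
\Big|\frac1N\sum_{j\in S}a^jz_0^j\Big|\le C\tau_I\|a\|_{2,I}\qquad\text{for all }S\subset I,\ a\in\RR^I .
\end{equation}
\begin{proof}
Let $r_0=N\eps^2\ge D$, $r_1=r_0+\log(2/\tau)$ and $m=|I|$. There are at most $2/\tau$ groups, and $r_1/m\le2\eps^{1/2}(1+\log(2/\tau))\le\eps^{1/3}$. We choose the constants so that each global estimate below fails with probability at most $e^{-r_0}/10$, and each estimate on a given group with probability at most $e^{-r_1}/10$.

(a) For $S\subset I$ of size $n\ge1$ and a unit vector $y$, apply Lemma~\ref{lem:squares} to $(z_0^j\cdot y)_{j\in S}$ with $r=C(r_1+n\log(em/n))$. Take a union bound over a $\frac12$-net of the sphere with at most $5^{2D}$ points, over the at most $(em/n)^n$ sets $S$, and over $n$. For all $S\subset I$ and all unit vectors $y$, we obtain
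\[
\frac1m\sum_{j\in S}(z_0^j\cdot y)^2\le C\Big(\frac{r_1}m+\frac{|S|}m\log\frac{em}{|S|}\Big)\le C\Big(\eps^{1/3}+\Big(\frac{|S|}m\Big)^{3/4}\Big).
\]
The set $S_t=\{j:|a^j|^2>t\}$ has relative size at most $\min\{1,\|a\|_{4,I}^4/t^2\}$, and it is empty for $t\ge\eps^{-1/3}$. Therefore
\[
\|a\,(z_0\cdot y)\|_{2,I}^2=\int_0^{\eps^{-1/3}}\frac1m\sum_{j\in S_t}(z_0^j\cdot y)^2\,dt\le C\big(1+3\|a\|_{4,I}^2\big).
\]

(b) Fix $a$ with $\|a\|_{2,I}=1$. The vector $Y^j$ depends only on earlier units, so Lemma~\ref{lem:squares} applies to $X^j=u_0^j\cdot Y^j/|Y^j|$, with $0/0=0$. Taking $r=Cm$, we get $\|X\|_{2,I}\le C$ for all $a$ in a $\frac12$-net of this sphere with at most $5^m$ points. By \eqref{eq:sum}, $|Y^j|\le C\tau_I$. This proves the claim on the net. It extends to all $a$ because $a\mapsto(u_0^j\cdot Y^j)_j$ is linear. For the reversed statement, reveal the units in the opposite order.

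(c) By Lemma~\ref{lem:limit}, $\Xi^j$ is a continuous process indexed by $(\theta_{k,i},y)$, which ranges over a subset of a ball of radius $C$ in $\RR^{3D+1}$. It is bounded by $C$ and $C$-Lipschitz in $\psi_2$ norm. By the choice of $\Lambda$, $\|(\Xi^j-\Lambda/2)_+\|_{L^8}\le\eps$. Factoring a difference of squares shows that $X^j=(\Xi^j-\Lambda/2)_+^2$ satisfies the hypotheses of Lemma~\ref{lem:chain} with $\sigma=C\eps$ and $\varpi=C$. As $\chi^2\le4X$, uniformly in the index,
\[
\|\chi\|_2^2\le4\eps^2+C\big(\eps\sqrt{r_0/N}+r_0/N\big)\le C\eps^2 .
\]
Next apply Lemma~\ref{lem:chain} on $I$ to $X^j=\exp(4\lambda\min\{\Xi^j,\Lambda\})$. Its mean is at most $C$, and we may take $\sigma=\varpi=Ce^{4\lambda\Lambda}\le\eps^{-1/6}$. Thus $\|w\|_{4,I}^4\le C+C\eps^{-1/6}\sqrt{r_1/m}\le C$. Finally $\Xi\le w+\chi$, and \eqref{eq:locglob} bounds $\|\chi\|_{2,I}$.

(d) For $\Nn_h$, apply Lemma~\ref{lem:chain} to $\rho(P^j)(y\cdot v^j)$ with $\sigma=\varpi=C$, take the supremum over $y$, and add \eqref{eq:euler}. For $\Nn_b$, let $\bar Q$ be the projection of $Q$ on $[-\Lambda,\Lambda]$. The lemma applies to $\rho'(P^j)\bar Q^j(y\cdot u^j)$ with $\sigma=C$ and $\varpi=C\Lambda$, and gives a deviation of at most $C(\eps+\Lambda\eps^2)\le C\eps$. Replacing $\bar Q$ by $Q$ changes term $j$ by at most $C(\chi^j)^2$. The expectation of this quantity and, by (c), its empirical mean are at most $C\eps^2$.
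\end{proof}

\subsection{The passes inside a group}
From here to the end of the section we work on $\Gg$, and the argument is deterministic.

\begin{lemma}[Weighted error in a group]\label{lem:group}
Suppose that $\Delta_k^W\le1$ and $\max_I\|d_k\|_{2,I}\le1$. Then the vectors $\hat h_{k,i}^\ell$ and $\hat b_{k,i}^\ell$ have norm at most $C$. Moreover, at step $k$, for all $i$, all groups $I$ and all $w\in\Ww$,
\begin{equation}\label{eq:weighted}
\|wF_h\|_{2,I}\le C\big(|\tilde h^{\ell_-}|+\eps\big),\qquad\|wF_b\|_{2,I}\le C\big(|\tilde b^{\ell_+}|+\eps\big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:two} and Lemma~\ref{lem:good}(c), $\|\hat z_k-z_0\|_{2,I}\le C$. Put $a=\|\hat\alpha\|_{2,I}$ and $Y^j=\hat h^{\ell(j)-1}-\hat h^{\ell_-}$. Split $\hat v=v_0+(\hat v-v_0)$ in the forward recursion. By \eqref{eq:sum} and Cauchy--Schwarz,
\[
|\hat h^\ell-\hat h^{\ell_-}|\le C\tau_Ia\qquad(\ell_-\le\ell\le\ell_+).
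\]
With the same splitting, Lemma~\ref{lem:good}(b) and then (a) give
\[
\|u_0\cdot Y\|_{2,I}\le C\tau_Ia+\frac1N\sum_{j'\in I}|\hat\alpha^{j'}|\,\big\|u_0\cdot(\hat v^{j'}-v_0^{j'})\big\|_{2,I}\le C\tau_Ia .
\]
Since $\hat P^j=u_0^j\cdot\hat h^{\ell_-}+u_0^j\cdot Y^j+(\hat u^j-u_0^j)\cdot(\hat h^{\ell_-}+Y^j)$, we obtain
\[
a\le B(1+\|\hat P\|_{2,I})\le C(1+|\hat h^{\ell_-}|)+C\tau_Ia .
\]
The last term can be absorbed because $\tau_I\le\eps$. Hence $|\hat h^\ell-\hat h^{\ell_-}|\le C\tau_I(1+|\hat h^{\ell_-}|)$ on the group. Gr\"onwall's lemma across groups gives $|\hat h^\ell|\le C$ and $a\le C$. If $I$ is a single layer then $Y=0$, and otherwise $\tau_I\le2\tau$. In both cases $\max_{j\in I}|Y^j|+\|u_0\cdot Y\|_{2,I}\le C\tau$.

Now write
\[
e_h^j=\tilde h^{\ell_-}+Y^j-\int_{\ell_-/L}^{s_j}\partial_sh(s)\,ds .
\]
We treat the first and third terms with Lemma~\ref{lem:good}(a),(c), and the second with $w\le\eps^{-1/6}$:
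\[
\|w\,(u_0\cdot e_h)\|_{2,I}\le C|\tilde h^{\ell_-}|+C\eps^{-1/6}\tau+\int_{\ell_-/L}^{\ell_+/L}\|w\,(u_0\cdot\partial_sh(s))\|_{2,I}\,ds\le C(|\tilde h^{\ell_-}|+\eps).
\]
Also $|e_h^j|\le|\tilde h^{\ell_-}|+C\eps$. Finally $\|wA\|_{2,I}\le C$, because $wA\le\Xi$ for the constant family and $wA\le w^2$ for the others. This proves the first bound in \eqref{eq:weighted}.

For the backward pass we have $|\hat b^L|\le C$ and $|\hat\beta|\le B|\hat Q|$. The same argument applies in reverse order, with $u,v$ exchanged, $a=\|\hat\beta\|_{2,I}$, $Y^j=\hat b^{\ell(j)}-\hat b^{\ell_+}$ and $e_b^j=\tilde b^{\ell_+}+Y^j+\int_{s_j}^{\ell_+/L}\partial_sb\,ds$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hidden}}
Let $\Gamma_k^2=\eps^2+\sum_{k'<k}\eta\Delta_{k'}^2$. We argue by induction on $k\le K$. Assume that $\Gamma_k\le\eps^{7/8}$ and that, for all $k'<k$,
\begin{equation}\label{eq:ind}
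\Delta_{k'}\le1,\qquad\Delta_{k'}^W\le1,\qquad\max_I\|d_{k'}\|_{2,I}\le1 .
\end{equation}
This is true for $k=0$. We prove \eqref{eq:ind} at step $k$, together with $\Delta_k\le C\Gamma_k$, where $C$ does not depend on $k$.

\paragraph{Step 1. Error on the parameters.} Before step $k$, the signals are bounded by $H$ and Lemma~\ref{lem:group} applies. Squaring and integrating \eqref{eq:weighted} gives
\begin{equation}\label{eq:Fbar}
\|w\bar F_k\|_{2,I}\le C\Gamma_k\qquad\text{for all }w\in\Ww\text{ and all }I.
\end{equation}
Fix $i$, and take $\Xi,w,\chi$ with index $(k,i,0)$. Use the exponential bound of \eqref{eq:two} where $\Xi\le\Lambda$, and the linear bound elsewhere. This gives $d_k\le w\bar F_k+C\bar F_k+C\chi$. Hence, by \eqref{eq:locglob},
\[
\Delta_k^Z=\|d_k\|_2\le C\Gamma_k,\qquad\|d_k\|_{2,I}\le C\eps^{1/8}\le1 .
\]
The updates of the embeddings give $\Delta^W_{k'+1}\le\Delta^W_{k'}+C\eta(\Delta_{k'}+\Delta^W_{k'})$ for $k'<k$, so $\Delta_k^W\le C\Gamma_k\le1$. Lemma~\ref{lem:group} and \eqref{eq:local} are therefore available at step $k$. By Cauchy--Schwarz we also have
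\begin{equation}\label{eq:gamma}
\|\gamma_h\|_{1,I}\le C(\|\tilde\alpha\|_{2,I}+\|d_k\|_{2,I}),\qquad\|\gamma_b\|_{1,I}\le C(\|\tilde\beta\|_{2,I}+\|d_k\|_{2,I}).
\end{equation}

\paragraph{Step 2. Error on the forward pass.} By \eqref{eq:local} and \eqref{eq:weighted},
\[
\|\tilde\alpha\|_{2,I}\le C\big(|\tilde h^{\ell_-}|+\eps+\|d_k\|_{2,I}\big).
\]
By \eqref{eq:sum} and \eqref{eq:gamma}, any subset of $I$ contributes at most $C\tau_I$ times this bound to the first sum in \eqref{eq:dec}. We also have $|\tilde h^0|\le B\Delta_k^W$ and $|\Nn_h^\ell|\le C\eps$. With \eqref{eq:locglob},
\[
|\tilde h^\ell|\le C\Gamma_k+C\sum_{I:\,\ell_-(I)<\ell}\tau_I|\tilde h^{\ell_-(I)}| .
\]
Gr\"onwall's lemma gives $\max_\ell|\tilde h^\ell|\le C\Gamma_k$.

\paragraph{Step 3. Error on the backward pass.} Splitting according to whether $\Xi\le\Lambda$, and using \eqref{eq:two} and \eqref{eq:w}, we get
\[
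|Q|\min\{1,F_h+d_k\}\le w(F_h+\bar F_k)+\chi .
\]
By \eqref{eq:local}, \eqref{eq:weighted}, \eqref{eq:Fbar} and Step~2,
\[
\|\tilde\beta\|_{2,I}\le C\big(|\tilde b^{\ell_+}|+\Gamma_k+\|d_k\|_{2,I}+\|\chi\|_{2,I}\big).
\]
Moreover $|\tilde b^L|\le C(|\tilde h^L|+\Delta_k^W)\le C\Gamma_k$ and $\sum_I\tau_I\|\chi\|_{2,I}\le C\eps$. The argument of Step~2, run from the last group to the first, gives $\max_\ell|\tilde b^\ell|\le C\Gamma_k$.

\paragraph{Step 4. Conclusion.} The bounds are uniform in $i$, so $\Delta_k\le C\Gamma_k\le1$. Thus $\Gamma_{k+1}^2\le(1+C\eta)\Gamma_k^2$. The same inequality holds at the earlier steps, so $\Gamma_{k+1}\le e^{CT}\eps\le\eps^{7/8}$. This closes the induction and shows that, on $\Gg$,
\begin{equation}\label{eq:strong}
\max_{k\le K}(\Delta_k+\Delta_k^Z+\Delta_k^W)\le C\eps .
\end{equation}
The choice $\eps=1/L+\sqrt{(D+\log(1/\delta))/N}$ satisfies \eqref{eq:eps} and $e^{-N\eps^2}\le\delta$. It is small enough if $c_2$ is. \qed

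\medskip
We record further consequences, valid for every small $\eps$ satisfying \eqref{eq:eps}. Put $J_{k,i}=F_{k,i}+d_k$, and note that $\sqrt w\,d_k\le w\bar F_k$ for each of the families $w=w_{k',i',y}$. On $\Gg$, for all $(k,i)$ and all $w\in\Ww$,
\begin{equation}\label{eq:record}
\|\tilde\alpha\|_2+\|\tilde\beta\|_2+\|\gamma_h\|_1+\|\gamma_b\|_1+\|\sqrt w\,J_{k,i}\|_2\le C\eps .
\end{equation}

\section{Proofs for outputs and gradient flow}\label{sec:proof2}
Under the assumptions of Theorem~\ref{thm:output}, set
\[
p=2+\log(1/\delta),\qquad\eps^2=\frac1L+\frac DN+\sqrt{\frac pN}.
\]
The target error is now $\eps^2$. For $c_2$ small, $\eps$ is small and satisfies \eqref{eq:eps}. Since $p\le N\eps^4$, the corresponding event $\Gg$ has probability at least $1-e^{-p}$.

For a random scalar or vector $X$, write $\|X\|_\Gg=\big\|\one_\Gg|X|\big\|_{L^p}$. For a random vector or matrix with $D$ rows, define the seminorm
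\[
[X]=\sup_{|y|\le1}\|X^\top y\|_\Gg ,
\]
where $y$ is deterministic. No constant below depends on $p$.

\subsection{A decorrelation estimate}
The next lemma says that the errors are almost orthogonal to any centered function of the individual units.

\begin{lemma}[Summation by parts in depth]\label{lem:decor}
For each $j$, let $X^j\in\RR^D$ be a centered function of $z_0^j$. Suppose that $\|y\cdot X^j\|_{L^4}\le C$ and $\|y\cdot X^j\|_{\psi_1}\le C\eps^{-1/6}$ for all $|y|\le1$. Then, for any step and any sample,
\[
\Big\|\frac1N\sum_jX^j\cdot e_h^j\Big\|_\Gg+\Big\|\frac1N\sum_jX^j\cdot e_b^j\Big\|_\Gg\le C\eps^2 .
\]
\end{lemma}
\begin{proof}
Let $S^\ell=\frac1N\sum_{\ell(j)>\ell}X^j$. Insert \eqref{eq:dec} and exchange the order of summation:
\[
\frac1N\sum_jX^j\cdot e_h^j=\frac1N\sum_jX^j\cdot\Nn_h^{\ell(j)-1}+S^0\cdot\tilde h^0+\frac1N\sum_j(\tilde\alpha^jv_0^j+\gamma_h^j)\cdot S^{\ell(j)} .
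\]
In the first sum, replace $\Nn_h^{\ell(j)-1}$ by $0$ whenever its norm exceeds the bound of Lemma~\ref{lem:good}(d). This changes nothing on $\Gg$. The modified vector depends only on units before $j$, so the sum is a martingale. By Lemma~\ref{lem:bern}, its $L^p$ norm is at most $C\eps(\sqrt{p/N}+\eps^{-1/6}p/N)\le C\eps^2$.

By \eqref{eq:strong} and \eqref{eq:record}, the other two terms are bounded on $\Gg$ by $C\eps S^*(1+Z)$, where
\[
S^*=\max_\ell|S^\ell|,\qquad Z^2=\frac1N\sum_j\Big(v_0^j\cdot\frac{S^{\ell(j)}}{|S^{\ell(j)}|}\Big)^2 .
\]
Lemma~\ref{lem:chain}, applied to the processes $y\mapsto y\cdot X^j$ in reverse order, gives
\[
\|S^*\|_{L^{2p}}\le C\Big(\sqrt{\frac{D+p}N}+\eps^{-1/6}\,\frac{D+p}N\Big)\le C\eps .
\]
The vector $S^{\ell(j)}$ depends only on units after $j$. Lemma~\ref{lem:squares}, in reverse order, therefore gives $\|Z\|_{L^{2p}}\le C$, as $p\le N$. Cauchy--Schwarz concludes the proof for $e_h$.

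For $e_b$, use the second line of \eqref{eq:dec} and reverse the order of the layers. The role of $\Nn_h^{\ell(j)-1}$ is played by $\Nn_b^{\ell(j)}+b(s_j+1/L)-b(s_j)$. This vector depends only on units after $j$ and has norm at most $C\eps$ on $\Gg$.
\end{proof}

\subsection{Linearization of one unit}\label{sec:lin}
Fix $(k,i,y)$ with $|y|\le1$, and take $\Xi,w,\chi$ with this index. The summands in \eqref{eq:dec}, projected on $y$, are
\[
\Phi_h=y\cdot(\hat\alpha\hat v-\alpha v),\qquad\Phi_b=y\cdot(\hat\beta\hat u-\beta u).
\]
Let $\pi$ be the measure on pairs $(k',i')$ that puts mass $1$ at $(k,i)$ and equals $\eta\nu_{k'}$ on each step $k'<k$. Its total mass is at most $1+T$.

\begin{lemma}[Linear response]\label{lem:lin}
Let $\Phi$ be $\Phi_h$ or $\Phi_b$. There are vectors $X_h^j(k',i')$ and $X_b^j(k',i')$, functions of $z_0^j$ alone, such that on $\Gg$
\begin{equation}\label{eq:lin}
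\frac1N\sum_j\Big|\Phi^j-\int\big(X_h^j\cdot e_h^j+X_b^j\cdot e_b^j\big)(k',i')\,d\pi(k',i')\Big|\le C\eps^2 .
\end{equation}
Each of these vectors $X$ satisfies $\|y'\cdot X\|_{L^4}\le C$ and $\|y'\cdot X\|_{\psi_1}\le C\eps^{-1/6}$ for $|y'|\le1$. If $\Phi=\Phi_h$, then $X_b^j(k,i)=0$.
\end{lemma}
\begin{proof}
We omit $j$. Define the linearized dynamics by $\dot z_0=0$ and, at each step $n$,
\begin{gather*}
\dot P=u\cdot e_h+\dot u\cdot h,\qquad\dot Q=v\cdot e_b+\dot v\cdot b,\qquad\dot\alpha=\rho'(P)\dot P,\qquad\dot\beta=\rho''(P)Q\dot P+\rho'(P)\dot Q,\\
\dot u_{n+1}=\dot u_n-\eta_u\nu_n[\dot\beta h+\beta e_h],\qquad\dot v_{n+1}=\dot v_n-\eta_v\nu_n[\dot\alpha b+\alpha e_b].
\end{gather*}
Put $\dot\Phi_h=y\cdot(\dot\alpha v+\alpha\dot v)$ and $\dot\Phi_b=y\cdot(\dot\beta u+\beta\dot u)$. The integral in \eqref{eq:lin} will be $\one_{\Xi\le\Lambda}\dot\Phi$.

\emph{The coefficients.} The recursion has the form
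\[
\dot z_{n+1}=(\mathrm{Id}+\eta\mathsf A_n)\dot z_n+\eta\,\nu_n[\mathsf B_he_h+\mathsf B_be_b],
\]
with matrices that depend only on $z_0$. Reading them off, $\|\mathsf A_n\|_{\rm op}\le C\nu_n[1+|Q_n|]$. At $(k',i')$ and for $|y'|\le1$, we also have $|\mathsf B_hy'|+|\mathsf B_by'|\le C\,\Xi_{k',i',y'}^2$, since $|y'\cdot u|+|y'\cdot v|\le C\,\Xi_{k',i',y'}$. By \eqref{eq:sumA}, products of consecutive matrices $\mathrm{Id}+\eta\mathsf A_n$ have norm at most $e^{\kappa A}$.

In $\dot\Phi$, the coefficient of $\dot z_k$ has norm at most $C\Xi^2$. The current errors $e_h,e_b$ enter through $u_k\cdot e_h$ and $v_k\cdot e_b$, with scalar coefficients bounded by $C\Xi^2$, and $e_b$ does not enter $\dot\Phi_h$ in this way. Solving the recursion and using \eqref{eq:w} therefore represents $\one_{\Xi\le\Lambda}\dot\Phi$ as the stated integral, with
\[
|y'\cdot X(k',i')|\le Cw\,\Xi_{k',i',y'}^2 .
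\]
The $L^4$ bound follows from $w\le e^{\lambda\Xi}$ and subgaussianity. The $\psi_1$ bound follows from $w\le\eps^{-1/6}$.

\emph{The remainder where $\Xi\le\Lambda$.} We work on $\Gg$. Let $\varrho_n=|\tilde z_n-\dot z_n|$ and $\phi(t)=\min\{t,t^2\}$. We have $\tilde P-\dot P=(\tilde u-\dot u)\cdot h+\tilde u\cdot e_h$, and a similar identity for $Q$. Since $|e_h|+|e_b|\le C\min\{1,J\}$,
\[
|\tilde P-\dot P|+|\tilde Q-\dot Q|\le C(\varrho+\phi(J)).
\]
Both $\rho$ and $\rho'$ have bounded Lipschitz derivatives, so their first-order Taylor remainders between $P$ and $\hat P$ are at most $C\phi(J)$. Also $|\rho'(\hat P)-\rho'(P)||\tilde Q|\le C\phi(J)$. Hence
\[
|\tilde\alpha-\dot\alpha|+|\tilde\beta-\dot\beta|\le C(1+|Q|)(\varrho+\phi(J)).
\]
The integrands in the updates of $\tilde z$ and $\dot z$ differ by $(\tilde\beta-\dot\beta)h+\tilde\beta e_h$ and $(\tilde\alpha-\dot\alpha)b+\tilde\alpha e_b$. By \eqref{eq:local}, these obey the same bound. Gr\"onwall's lemma and \eqref{eq:sumA} give
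\[
\varrho_k\le Ce^{\kappa A}\int\Xi'\phi(J')\,d\pi ,
\]
where primes refer to the index $(k',i')$, with direction $0$ in $\Xi',w',\chi'$.

Now $\Phi_b-\dot\Phi_b=y\cdot\big((\tilde\beta-\dot\beta)u+\beta(\tilde u-\dot u)+\tilde\beta\tilde u\big)$, and similarly for $\Phi_h$. Thus $|\Phi-\dot\Phi|\le C\Xi^2(\varrho_k+J^2)$. Splitting according to whether $\Xi'\le\Lambda$ gives $\Xi'\phi(J')\le J'(\sqrt{w'}J'+\chi')$. With \eqref{eq:w},
\[
\one_{\Xi\le\Lambda}|\Phi-\dot\Phi|\le CwJ^2+C\int(\sqrt wJ')\,(\sqrt{w'}J'+\chi')\,d\pi .
\]
By Cauchy--Schwarz, \eqref{eq:record} and Lemma~\ref{lem:good}(c), the average of the right-hand side over the units is at most $C\eps^2$.

\emph{The remainder where $\Xi>\Lambda$.} By \eqref{eq:local}, $|\tilde\alpha|+|\tilde\beta|\le C(J+\Xi)$, so $|\Phi|\le C(J+\Xi)^2$. Hence $\one_{\Xi>\Lambda}|\Phi|\le C(J^2+\chi^2)$, whose average is also at most $C\eps^2$.
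\end{proof}

\subsection{Proof of Theorem~\ref{thm:output}}
Define
\[
\omega_k=\sup_{i,\ell}\big([\tilde h_{k,i}^\ell]+[\tilde b_{k,i}^\ell]+\|\tilde f_{k,i}\|_\Gg\big),\qquad\Omega_k=\eps^2+\sum_{k'<k}\eta\,\omega_{k'} .
\]
We show that $\omega_k\le C\Omega_k$.

\paragraph{Step 1. The embeddings.} The integrands in the updates of $\tilde W_\tin$ and $\tilde W_\tout$ are $\tilde b^0x^\top$ and $\tilde h^L\hat g^\top+h(1)\tilde g^\top$. On $\Gg$ we have $|\hat g|\le C$ and $|\tilde g|\le B|\tilde f|$. Therefore
\[
[\tilde W_{\tin,k}]+[\tilde W_{\tout,k}]\le C\Omega_k,\qquad[\tilde h^0_{k,i}]\le C\Omega_k .
\]

\paragraph{Step 2. The passes.} Project \eqref{eq:dec} on a deterministic $y$ with $|y|\le1$. The variables $\alpha^j(y\cdot v^j)$ and $\beta^j(y\cdot u^j)$ have $\psi_1$ norm at most $C$. By Lemma~\ref{lem:bern} and \eqref{eq:euler},
\[
\|y\cdot\Nn_h^\ell\|_{L^p}+\|y\cdot\Nn_b^\ell\|_{L^p}\le C\big(1/L+\sqrt{p/N}\big)\le C\eps^2 .
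\]
Replace each remaining summand $\Phi^j$ by the integral in Lemma~\ref{lem:lin}, at a total cost of $C\eps^2$. Split each coefficient as $X^j=\E X^j+(X^j-\E X^j)$.

For the centered parts, apply Lemma~\ref{lem:decor} at each $(k',i')$, with coefficient $0$ for the units outside the range of summation. After integration against $\pi$, they contribute at most $C\eps^2$ in $\|\cdot\|_\Gg$.

The means are deterministic and satisfy $|\E X^j|\le C$. Hence $\|\E X^j\cdot e\|_\Gg\le C[e]$ for $e\in\{e_h^j,e_b^j\}$. By \eqref{eq:signals}, the steps $k'<k$ contribute at most $C\Omega_k$. Writing the contribution of $(k,i)$ separately and taking the supremum over $y$, we obtain
\begin{align}
[\tilde h^\ell]&\le[\tilde h^0]+C\Omega_k+\frac CL\sum_{\ell'<\ell}[\tilde h^{\ell'}],\label{eq:wh}\\
[\tilde b^\ell]&\le[\tilde b^L]+C\Omega_k+C\max_{\ell'}[\tilde h^{\ell'}]+\frac CL\sum_{\ell'>\ell}[\tilde b^{\ell'}].\label{eq:wb}
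\end{align}
By Step~1, \eqref{eq:wh} and Gr\"onwall's lemma, $\max_\ell[\tilde h^\ell]\le C\Omega_k$.

\paragraph{Step 3. The output.} Write
\[
\tilde f=W_\tout^\top\tilde h^L+\tilde W_\tout^\top h(1)+\tilde W_\tout^\top\tilde h^L .
\]
Minkowski's inequality in $L^{p/2}$, applied to the sum over the columns of $W_\tout$, gives
\[
\|W_\tout^\top\tilde h^L\|_\Gg\le\|W_\tout\|_F[\tilde h^L]\le(B+R)[\tilde h^L].
\]
The second term is bounded by Step~1. The third is at most $C\eps^2$ on $\Gg$, by \eqref{eq:strong}. Hence $\|\tilde f\|_\Gg\le C\Omega_k$. Since $\tilde b^L=\tilde W_\tout\hat g+W_\tout\tilde g$, we deduce $[\tilde b^L]\le C\Omega_k$. Then \eqref{eq:wb} gives $\max_\ell[\tilde b^\ell]\le C\Omega_k$.

\paragraph{Step 4. Conclusion.} We have shown that $\omega_k\le C\Omega_k$, so $\omega_k\le C\eps^2$ by Gr\"onwall's lemma. By Minkowski's inequality, $V=\nu[|\tilde f_k|^2]^{1/2}$ satisfies $\|V\|_\Gg\le C\eps^2$. Markov's inequality gives
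\[
\P(V>eC\eps^2)\le\P(\Gg^c)+e^{-p}\le2e^{-p}\le\delta .
\]
The same argument applies to $V=|y\cdot\tilde h_{k,i}^\ell|+|y\cdot\tilde b_{k,i}^\ell|$. \qed

\subsection{Proof of Corollary~\ref{cor:flow}}
For a fixed network and initialization, the risk is nonnegative and its gradient is locally Lipschitz. The gradient flow therefore exists for all times, and its Euler scheme \eqref{eq:gd} converges to it uniformly on $[0,T]$. The passes and outputs converge too, uniformly in $t$ and $i$.

By Proposition~\ref{prop:R}(ii), the constants in both theorems are independent of $\eta$. Fix $D$, and apply Theorem~\ref{thm:hidden} with $M=1$ and $\delta=1/4$ to two step sizes, using the same initialization. With probability at least $1/2$, both networks are within $C\sqrt{D/L}$ of their Mean ODEs. As both step sizes tend to $0$, the distance between the two networks tends to $0$ almost surely. The Mean ODE passes are deterministic and $C$-Lipschitz in $s$, so their uniform distance, and that of the outputs, has upper limit at most $C\sqrt{D/L}$. As $L$ is arbitrary, they are uniformly Cauchy. This defines $h_t,b_t,f_t$.

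Now fix any admissible $L,M,\delta$ and a sequence $\eta_n\to0$. Each of the two error bounds holds for step size $\eta_n$ with probability at least $1-\delta$. By the reverse Fatou lemma, it holds for infinitely many $n$ with probability at least $1-\delta$. On that event it passes to the limit. \qed

\appendix
\section{Appendix: concentration inequalities}\label{sec:app}
For $a\in\{1,2\}$, let $\|X\|_{\psi_a}=\inf\{t>0:\E\exp(|X/t|^a)\le2\}$. We use the following standard facts \cite{V}.
\begin{itemize}
\item We have $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$, and centering at most doubles these norms.
\item The unit sphere of $\RR^q$ has a $\frac12$-net with at most $5^q$ points. The norm of a linear map is at most twice its maximum on such a net.
\item If $\P(|X|>a_0+a_1\sqrt r+a_2r)\le2e^{-r}$ for all $r>0$, then $\|X\|_{L^p}\le C(a_0+a_1\sqrt p+a_2p)$ for $p\ge1$, with $C$ absolute.
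\end{itemize}

\begin{lemma}[Sums of squares]\label{lem:squares}
Let $X^1,\dots,X^n$ be an adapted sequence such that each $X^j$ has $\psi_2$ norm at most $B$ conditionally on the past. Then $\sum_j(X^j)^2\le B^2(n+r)$ with probability at least $1-e^{-r}$.
\end{lemma}
\begin{proof}
Successive conditioning gives $\E\exp(\sum_j(X^j)^2/B^2)\le2^n$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Maximal Bernstein inequality]\label{lem:bern}
Let $X^1,\dots,X^n$ be martingale differences whose conditional $L^4$ and $\psi_1$ norms are at most $\sigma$ and $\varpi$. With probability at least $1-2e^{-r}$,
\[
\max_{m\le n}\Big|\sum_{j\le m}X^j\Big|\le C(\sigma\sqrt{nr}+\varpi r),
\]
where $C$ is absolute.
\end{lemma}
\begin{proof}
Use $e^x\le1+x+x^2e^{|x|}$ and Cauchy--Schwarz. For $|\mu|\le1/(2\varpi)$, the conditional expectation of $e^{\mu X^j}$ is at most $1+2\mu^2\sigma^2$. Thus $\exp(\mu\sum_{j\le m}X^j-2m\mu^2\sigma^2)$ is a supermartingale. Apply the maximal inequality and optimize over $\mu$, for each sign.
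\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Let $\Theta$ be a subset of a ball of $\RR^q$, and let $X^1,\dots,X^n$ be independent real processes on $\Theta$ with continuous paths. Suppose that $\theta\mapsto X^j(\theta)$ is bounded by $\sigma$ and $\sigma$-Lipschitz in $L^4$ norm, and bounded by $\varpi$ and $\varpi$-Lipschitz in $\psi_1$ norm. With probability at least $1-e^{-r}$,
\[
\sup_{\theta\in\Theta}\max_{m\le n}\Big|\sum_{j\le m}\big(X^j(\theta)-\E X^j(\theta)\big)\Big|\le C\big(\sigma\sqrt{n(q+r)}+\varpi(q+r)\big),
\]
where $C$ depends only on the radius of the ball.
\end{lemma}
\begin{proof}
For integers $a\ge0$, let $\Theta_a\subset\Theta$ be a $2^{-a}$-net with at most $(C2^a)^q$ points, and put $r_a=C(a+1)(q+r)$. Apply Lemma~\ref{lem:bern} at level $r_0$ to each point of $\Theta_0$. For $a\ge1$, apply it at level $r_a$ to the increment between each pair of points of $\Theta_a\times\Theta_{a-1}$ at distance at most $3\cdot2^{-a}$. If the constant in $r_a$ is large, the total failure probability is at most $e^{-r}$. By continuity, the centered sum at $\theta$ is the telescoping series along its nearest points in the nets. It is therefore at most $C\sum_a2^{-a}(\sigma\sqrt{nr_a}+\varpi r_a)$, which gives the claim.
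\end{proof}

\end{document}
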